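\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Fh}{\mathcal F_h}
\newcommand{\Hthr}{H_{\mathrm{thr}}}
\newcommand{\dom}{\operatorname{dom}}
\setlist[enumerate]{leftmargin=*,itemsep=4pt,topsep=6pt}
\title{Consistent Inductive Inference in Arbitrary Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}
\begin{abstract}
Does the possibility of predicting with finitely many errors depend on the
shape of time? \citet{lu2026} characterized the binary hypothesis classes
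that admit such prediction when time is indexed by the natural numbers, and
showed that the unordered set of past observations is all a learner needs.
We allow time to be any partial order, so that it may be continuous or have
no beginning. We prove in ZFC that every such class remains predictable,
using only finitely many distinct conjectures, whenever time has no infinite
antichain. This condition is necessary for every class with at least three
members. In particular, these are exactly the classes for which, on every
real-time input stream, the well-ordered error set of Hardin and Taylor can
be replaced by a finite one. The order of observations, however, can become
indispensable. We determine all time orders on which unordered observations
always suffice. They include the ordinals and $\mathbb Z$, and exclude
$\mathbb Q$, $\mathbb R$, and the lexicographic square of $\mathbb Z$.
\end{abstract}

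\section{Introduction}
Formal accounts of induction usually assume that experience has a first
moment and then advances one observation at a time. The inquirer therefore
always has a finite past. This is an assumption about time, separate from
any assumption about which laws are possible. We ask how much depends on it.
An unknown hypothesis labels one input at each point of an ordered set, and
each label must be predicted from the earlier observations. If finitely many
errors can be guaranteed when time is $0,1,2,\ldots$, can they still be
guaranteed when time is the real line? If so, may the learner still
disregard the order in which its observations arrived?

Two earlier results each control half of the problem.
\citet{hardin2008} well-order the hypotheses and predict with the least one
that fits the past. For any class, the errors of this rule contain no
infinite decreasing sequence of times. \citet{lu2026}, answering a question
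of \citet{lu2024}, characterizes the \emph{consistent} classes, those that
admit finitely many errors on every ordinary sequence. That characterization
gives a rule whose errors contain no infinite increasing sequence of times.
In linear time, a set of errors with both properties is finite. But the two
guarantees belong to different rules, and one cannot simply switch rules
after each mistake, since there may be no first mistake.\footnote{Consider
thresholds on the ordinals, and the rule that predicts $1$ exactly below the
least negatively labeled input seen so far. It errs finitely often on every
ordinary sequence. On the negatively labeled inputs $\ldots,2,1,0$, it errs
every time.}

Our first result is that both guarantees can be had at once. Every
consistent class can be predicted with finitely many errors on every linear
order, and more generally on every partial order without an infinite
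antichain. There is no restriction on the cardinality of the class, the
domain, or time. The proof begins with an input stream known in advance and
proceeds by induction on the size of the class. It then uses the
Hardin--Taylor rule to guess the inputs, and Lu's order to show that only
finitely many of these guesses are ever needed.

Our second result concerns the \emph{trace}, the unordered set of past
labeled examples. Both earlier rules depend only on the trace, and a main
conclusion of \citet{lu2026} is that this costs nothing on ordinary
sequences. We find exactly the time orders on which that conclusion
survives. On all the others it fails for one and the same class, the
thresholds on $\omega_1$. Thus, in continuous time, some classes can be
learned only by remembering when the evidence arrived.

The learners are constructed with the axiom of choice, and we make no claim
of computability or measurability. Section~\ref{sec:discussion} compares the
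results with hypothesis-wise mistake bounds and records where the ideas in
the proofs come from.

\section{Setup and characterizations}\label{sec:setup}
We work in ZFC. Fix a nonempty set $X$ and a nonempty class
$H\subseteq2^X$. Elements of $E=X\times2$ are \emph{examples}. Functions are
identified with their graphs, so $p\subseteq h$ says that $h$ agrees with
every example in $p$. A \emph{trace} is a subset, finite or infinite, of
some $h\in H$. Write $\Fh$ for the set of finite subsets of $h$.

\paragraph{Time orders.}
A \emph{time order} is a partially ordered set $T$. The \emph{past} of $t$
is $T_{<t}=\{s\in T:s<t\}$. Increasing and decreasing sequences of times are
always strict and indexed by $\omega$; both kinds are called
\emph{monotone}. We call $T$ \emph{narrow} if it has no infinite antichain,
that is, no infinite set of pairwise incomparable elements. Every linear
order is narrow. By Ramsey's theorem, every infinite sequence of distinct
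elements of a narrow order has a monotone subsequence.

\paragraph{Prediction protocol.}
A \emph{run} consists of a target $h\in H$ and a \emph{stream}
$x=(x_t)_{t\in T}\in X^T$. Inputs may repeat. The \emph{history} at time $t$
is the indexed family $((x_s,h(x_s)))_{s<t}$, and its trace is
\[
 p_t=\{(x_s,h(x_s)):s<t\}.
\]
A \emph{learner on $T$} maps a time $t$ and a history at $t$ to a
\emph{conjecture} $c_t\in2^X$. It makes a mistake at $t$ if
$c_t(x_t)\ne h(x_t)$. It is a \emph{trace learner} if $c_t=P(p_t)$ for a
single map $P$ from traces to $2^X$.

\paragraph{Consistency.}
The class $H$ is \emph{$T$-consistent} if some learner on $T$ makes finitely
many mistakes in every run. For $T=\omega$ this is the notion studied by
\citet{lu2026}, and we say simply that $H$ is \emph{consistent}.

A learner is \emph{finitary in a run} if $p_t\subseteq c_t$ for all $t$ and
the set $\{c_t:t\in T\}$ is finite. It is \emph{finitary} if this holds in
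every run. On a narrow order, a finitary learner makes finitely many
mistakes. Indeed, a conjecture that errs at $s$ cannot be used at any $t>s$,
so the mistakes made with any one conjecture form an antichain.

\subsection{Characterization of \texorpdfstring{$T$}{T}-consistency}

\begin{theorem}[Invariance of consistency]\label{thm:time}
Let $T$ be a time order.
\begin{enumerate}
\item If $T$ is narrow and has an increasing sequence, the following are
equivalent: $H$ is consistent; $H$ is $T$-consistent; $H$ has a finitary
learner on $T$.
\item If $T$ is narrow and has no increasing sequence, every class has a
finitary learner on $T$.
\item If $T$ is not narrow, no class with at least three members is
$T$-consistent.
\end{enumerate}
\end{theorem}

The substance of the theorem is the first part. The second is the argument
of \citet{hardin2008,hardin2013}, and the third is elementary. They are
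included to complete the classification.

\subsection{Characterization of the orders on which traces suffice}
Call a monotone sequence of times \emph{spread} if the pasts of any two
consecutive terms differ by an infinite set. Call it \emph{late} if every
term has an uncountable past. The test class will be
\[
 \Hthr=\{h_\alpha:\alpha<\omega_1\},\qquad
 h_\alpha(\xi)=\mathbf 1\{\xi<\alpha\}\quad(\xi<\omega_1),
\]
which is consistent \citep[Proposition~4.3]{lu2026}.

\begin{theorem}[Sufficiency of traces]\label{thm:trace}
For a narrow time order $T$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every consistent class, on every domain, has a finitary trace learner
on $T$.
\item Some trace learner for $\Hthr$ makes finitely many mistakes in every
run on $T$.
\item $T$ contains neither of the following obstructions:
\begin{enumerate}[label=\textup{(O\arabic*)}]
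\item a spread increasing sequence together with a spread decreasing sequence;
\item a late increasing sequence together with a late, spread decreasing
sequence.
\end{enumerate}
\end{enumerate}
\end{theorem}

The two sequences in an obstruction may lie anywhere relative to each other.
For linear $T$, write $s\sim t$ if only finitely many points lie between $s$
and $t$. The quotient $T/{\sim}$ is again a linear order.

\begin{corollary}[Linear time]\label{cor:linear}
A linear order $T$ satisfies the conditions of Theorem~\ref{thm:trace} if
and only if either $T/{\sim}$ is well-ordered, or $T/{\sim}$ is reverse
well-ordered and $T$ has no late increasing sequence.
\end{corollary}

Thus traces suffice on every ordinal and on $\mathbb Z$. They also suffice
on a succession of copies of $\mathbb Z$ indexed by the positive integers,
or by the negative integers. They fail when the copies are indexed by all
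the integers, and they fail on $\mathbb Q$ and on $\mathbb R$. The reverse
of $\omega_1$ followed by $\omega$ contains (O2) but not (O1).

\section{Proofs of the characterizations}\label{sec:proof}
We use the following result: if $H$ is consistent, there is a linear order
$\prec$ on its finite traces which well-orders each $\Fh$, $h\in H$, and
under which two finite traces with the same least subtrace never assign
opposite labels to an input \citep[Theorem~2.1]{lu2026}.

The resulting selection of evidence extends to infinite traces. For any
trace $p$, let $m(p)$ be its $\prec$-least finite subset. This exists
because the finite subsets of $p$ lie in one $\Fh$. For each value $r$ of
$m$, the union of the finite traces $q$ with $m(q)=r$ is a partial function.
Extend it to some $g_r\in2^X$. Then
\begin{equation}\label{eq:evidence}
 p\subseteq q\ \Longrightarrow\ m(q)\preceq m(p),
 \qquad\text{and}\qquad p\subseteq g_{m(p)}.
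\end{equation}
The second assertion holds because, for each $e\in p$, the finite trace
$m(p)\cup\{e\}$ has least subtrace $m(p)$.

When $H$ is consistent, we also fix a successful learner on $\omega$ and
write $f_\tau$ for its conjecture after $\tau\in E^{<\omega}$. A
\emph{mistake sequence} is a finite or infinite sequence $(e_i)$ of examples
such that $e_i\notin f_{(e_0,\ldots,e_{i-1})}$ for every $i$. Put
\[
 G=\{g\in2^X:\text{no infinite mistake sequence has all its entries in }g\}.
\]
Consistency gives $H\subseteq G$.

\subsection{The elementary implications}
Suppose $t_0<t_1<\cdots$ and $H$ is $T$-consistent. Given inputs
$(y_n)_{n<\omega}$, define a stream by $x_{t_n}=y_n$, with $x_s=y_0$ at all
other times. For $n\ge1$, the history at $t_n$ is determined by the labeled
inputs $y_0,\ldots,y_{n-1}$. A learner on $\omega$ can therefore copy the
conjecture made at $t_n$, so $H$ is consistent.

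For the second part of Theorem~\ref{thm:time}, well-order $H$ and let
$\mu(p)$ be the least hypothesis containing $p$. If $p\subseteq q$, then
$\mu(p)\le\mu(q)$. A run with infinitely many conjectures would have times
$t_n$ with $\mu(p_{t_0})<\mu(p_{t_1})<\cdots$. A monotone subsequence of
these times would have to be increasing.

For the third part, fix $a\in X$. Among three hypotheses, two distinct ones
agree at $a$. They differ at some $b$. Present $b$ on an infinite antichain
and $a$ elsewhere. At each time in the antichain, the two targets give the
same history and opposite labels. One of them causes infinitely many
mistakes.

To finish Theorem~\ref{thm:time}, it remains to construct a finitary learner
when $H$ is consistent and $T$ is narrow. We assume both throughout the next
three subsections.

\subsection{Consistency implies a learner for each known stream}
Fix a stream $z\in X^T$. For $f,g\in2^X$, let
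\[
 I(f,g)=\{t\in T:f(z_s)=g(z_s)\text{ for all }s<t\}
\]
be the set of times at which $f$ and $g$ give the same history. This set is
downward closed. For fixed $t$, the relation $t\in I(f,g)$ is an equivalence
relation between $f$ and $g$. Write $I(K,g)=\bigcup_{k\in K}I(k,g)$, and let
$u^\perp$ be the set of times incomparable with $u$.

Say that $K\subseteq G$ has the \emph{finite cover property} if, for each
$g\in G$, there is a finite $K'\subseteq K$ with $I(K,g)=I(K',g)$. In linear
time, this says that some member of a nonempty $K$ imitates $g$ at least as
long as any other member does. We first show that every infinite subclass of
$G$ can be enlarged to one with this property without increasing its
cardinality.

\paragraph{Closed sets.}
Regard $X$, $T$, and $G$ as disjoint. Call $M\subseteq X\cup T\cup G$
\emph{closed} if it satisfies the following conditions.
\begin{enumerate}[label=(C\arabic*)]
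\item If $\tau\in E^{<\omega}$ has all its inputs in $M$, then either
$f_\tau\in G\cap M$, or $f_\tau$ contains an infinite mistake sequence with
all its inputs in $M$.
\item If $k,k'\in G\cap M$ and $u\in(T\cap M)\setminus I(k,k')$, then there
is $s<u$ with $z_s\in M$ and $k(z_s)\ne k'(z_s)$.
\item $M$ meets every nonempty subset of $T$ that is a finite Boolean
combination of sets $I(k,k')$ and $u^\perp$, where $k,k'\in G\cap M$ and
$u\in T\cap M$.
\end{enumerate}
These conditions ask for countably many witnesses for each finite subset of
$M$. Adding witnesses in $\omega$ rounds shows that any subset $S$ of
$X\cup T\cup G$ lies in a closed set of size at most $|S|+\aleph_0$. The
union of a nonempty chain of closed sets is closed.

\begin{lemma}[Capture]\label{lem:capture}
If $M$ is closed and $g\in G$, then some $k^*\in G\cap M$ agrees with $g$ on
$X\cap M$.
\end{lemma}
\begin{proof}
Build a mistake sequence from examples of $g$ with inputs in $M$, continuing
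as long as possible. Since $g\in G$, this stops at a finite $\tau$, and then
$f_\tau$ agrees with $g$ on $X\cap M$. The second alternative in (C1) would
give an infinite mistake sequence in $g$. Hence $f_\tau\in G\cap M$.
\end{proof}

\begin{lemma}[Finite cover]\label{lem:cover}
If $M$ is closed, then $G\cap M$ has the finite cover property.
\end{lemma}
\begin{proof}
Suppose the property fails for $g\in G$, and take $k^*$ from
Lemma~\ref{lem:capture}. Recursively choose $k_n\in G\cap M$ and
\[
 t_n\in I(k_n,g)\setminus I(\{k^*,k_0,\ldots,k_{n-1}\},g).
\]
Downward closure gives $t_n\not\le t_j$ for $j<n$. Since $T$ is narrow, we
may pass to a subsequence with $t_0<t_1<\cdots$. Then
\begin{equation}\label{eq:ladder}
 t_j\in I(k_n,g)\iff j\le n,\qquad\text{and}\qquad t_j\notin I(k^*,g).
\end{equation}

Consider the antichains in $T\cap M$ each of whose members is incomparable
with all but finitely many $t_n$. Choose a maximal one, $F$. It is finite,
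and may be empty. After deleting finitely many pairs $(k_n,t_n)$ and
reindexing, every member of $F$ is incomparable with every $t_n$. This
affects neither \eqref{eq:ladder} nor the maximality of $F$.

For $n\ge1$, the set
\[
 Z_n=\Bigl(\,\bigcap_{v\in F}v^\perp\ \cap\ \bigcap_{j\le n}I(k_0,k_j)\Bigr)
       \setminus I(k_0,k^*)
\]
contains $t_0$, by \eqref{eq:ladder}. Use (C3) to choose
$u_n\in Z_n\cap M$. By (C2), the functions $k_0$ and $k^*$ differ at an
input in $M$ presented before $u_n$. At that input $k^*$ agrees with $g$.
Therefore
\begin{equation}\label{eq:outside}
 u_n\notin I(k_0,g)\qquad(n\ge1).
\end{equation}

By \eqref{eq:ladder}, the downward closed set $I(k_0,k_1)$ omits $t_1$. It
contains $u_n$, so $u_n\not\ge t_j$ for every $j\ge1$. If also
$u_n\not\le t_j$ for every $j$, then $F\cup\{u_n\}$ would contradict the
maximality of $F$. Hence $u_n\le t_{j(n)}$ for some $j(n)$, and consequently
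$u_n\in I(k_{j(n)},g)$.

Now let $n'>\max\{n,j(n)\}$, and put
\[
 U=I(k_{j(n)},g),\qquad V=I(k_0,k_{j(n)}).
\]
We have $u_n\in U$ and $u_{n'}\in V$. Since $U\cap V\subseteq I(k_0,g)$,
equation \eqref{eq:outside} gives $u_n\notin V$ and $u_{n'}\notin U$. Both
sets are downward closed, so $u_n$ and $u_{n'}$ are incomparable. Choosing
indices with $n_{i+1}>\max\{n_i,j(n_i)\}$ produces an infinite antichain, a
contradiction.
\end{proof}

\begin{lemma}[Known stream]\label{lem:known}
For every $K\subseteq G$, some learner on $T$ is finitary in every run with
stream $z$ and target in $K$.
\end{lemma}
\begin{proof}
We use induction on $\kappa=|K|$. If $K$ is finite, conjecture any member of
$K$ that agrees with the history.

If $K$ is infinite, there is a nondecreasing chain
$(K_\alpha)_{\alpha<\kappa}$ of subsets of $G$, continuous at limit
ordinals, whose union contains $K$ and whose members have size less than
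$\kappa$ and the finite cover property. For $\kappa=\omega$, take finite
sets. For $\kappa>\omega$, enumerate $K$ in order type $\kappa$ and build a
continuous chain of closed sets $M_\alpha$, of size at most
$|\alpha|+\aleph_0$, with the $\alpha$th member of $K$ in $M_{\alpha+1}$.
Then put $K_\alpha=G\cap M_\alpha$ and apply Lemma~\ref{lem:cover}.

By induction, choose a learner $L_\alpha$ for each $K_\alpha$. At time $t$,
let $\alpha(t)$ be the least $\alpha$ such that some member of $K_\alpha$
agrees with the history, and output the conjecture of $L_{\alpha(t)}$ on
that history.

Fix a target $g\in K$, say $g\in K_\gamma$. Then $\alpha(t)\le\gamma$ for
all $t$. Suppose $\alpha(t)$ takes infinitely many values, and let $\lambda$
be the supremum of the first $\omega$ of them. This is a limit ordinal with
$\lambda\le\gamma<\kappa$. Some finite $K'\subseteq K_\lambda$ satisfies
$I(K',g)=I(K_\lambda,g)$, and by continuity $K'\subseteq K_\beta$ for some
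$\beta<\lambda$. Thus $\alpha(t)\le\lambda$ implies $\alpha(t)\le\beta$,
contradicting the definition of $\lambda$.

So only finitely many of the learners $L_\alpha$ are consulted. For each of
them, choose a finite $K'\subseteq K_\alpha$ with $I(K',g)=I(K_\alpha,g)$.
Whenever $\alpha(t)=\alpha$, the history at $t$ is also the history produced
by some target $k\in K'$. The learner $L_\alpha$ is finitary in each of
these finitely many runs. Its outputs at such times therefore agree with the
history and form a finite set.
\end{proof}

\subsection{Learners for known streams imply a learner for all streams}
For every $z\in X^T$, let $L^z$ be a learner given by Lemma~\ref{lem:known}
for the stream $z$ and the class $H$. Fix a well-order of $X^T$. In a run
with stream $x$ and target $h$, let $z^t$ be the least stream that agrees
with $x$ on $T_{<t}$, and let $r_t=m(p_t)\in\Fh$. These quantities move in
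opposite directions:
\begin{equation}\label{eq:opposite}
 s<t\quad\Longrightarrow\quad z^s\le z^t\ \text{ and }\ r_t\preceq r_s.
\end{equation}
A \emph{block} is a nonempty set of the form $\{t:z^t=z\}$. Blocks are
well-ordered by their streams $z$.

\paragraph{The learner.}
Call $t$ \emph{settled} if the set $\{r_s:s<t,\ z^s=z^t\}$ is finite. The
history at $t$ contains the history at every $s<t$, so it determines whether
$t$ is settled. At a settled time, conjecture $g_{r_t}$. At an unsettled
time, output the conjecture of $L^{z^t}$ on the current history.

The first kind of conjecture contains $p_t$ by \eqref{eq:evidence}. On the
block of a stream $z$, the actual history coincides with the history in the
run with stream $z$ and target $h$. Hence the second kind also contains
$p_t$, and each block contributes finitely many conjectures of this kind. It
remains to prove the following two claims.

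\paragraph{Settled times use finitely many values of $r_t$.}
Otherwise, since $\Fh$ is well-ordered, there are settled times $t_n$ with
$r_{t_0}\prec r_{t_1}\prec\cdots$. Pass to a monotone subsequence. By
\eqref{eq:opposite} it is decreasing, so $z^{t_n}$ is nonincreasing, and
hence constant from some index $N$ onward. The times $t_n$ with $n>N$ then
show that $t_N$ is unsettled, a contradiction.

\paragraph{Unsettled times occupy finitely many blocks.}
Identify $(\Fh,\prec)$ with an ordinal. If a block $B$ contains an unsettled
time, then $\{r_s:s\in B\}$ is infinite. Let $\lambda(B)$ be the supremum of
its first $\omega$ elements, a limit ordinal.

Suppose there are infinitely many such blocks. Every infinite sequence of
ordinals has a nondecreasing subsequence, so we can choose such blocks
$B_0<B_1<\cdots$ with $\lambda(B_0)\le\lambda(B_1)\le\cdots$. Recursively
choose $s_n\in B_n$ so that $r_{s_n}$ is below $\lambda(B_n)$ and above
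$r_{s_j}$ for all $j<n$. This is possible because the earlier values are
below $\lambda(B_n)$. For $j<n$ we now have both $z^{s_j}<z^{s_n}$ and
$r_{s_j}\prec r_{s_n}$. By \eqref{eq:opposite}, the first excludes
$s_n<s_j$ and the second excludes $s_j<s_n$. The times $s_n$ form an
infinite antichain, a contradiction.

The learner is therefore finitary, and Theorem~\ref{thm:time} is proved.\qed

\subsection{No obstruction implies a trace learner}
We turn to Theorem~\ref{thm:trace}. The implication from (a) to (b) is
immediate. Here we prove that (c) implies (a).

A sequence of sets $(D_n)$ is \emph{expanding} if $D_n\subseteq D_{n+1}$ for
all $n$, and \emph{shrinking} if $D_n\supseteq D_{n+1}$ for all $n$. It is
\emph{slow} if consecutive terms differ by finite sets. Consider two
families of sequences of subsets of $E$:
\begin{align*}
 \mathcal S_1&:\ \text{the expanding sequences and the slow shrinking sequences;}\\
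 \mathcal S_2&:\ \text{the shrinking sequences and the slow expanding sequences, with countable terms.}
\end{align*}
Each family is closed under passing to a tail and under removing one fixed
set from every term. In the next two lemmas, the maps with index $i=2$ are
defined only on countable sets.

\begin{lemma}[Selection]\label{lem:selection}
For $i=1,2$, there is a map $\sigma_i$ assigning to each nonempty
$D\subseteq E$ a countable set $\sigma_i(D)\subseteq E$ that meets $D$, such
that $\sigma_i$ is eventually constant along every sequence of nonempty sets
in $\mathcal S_i$.
\end{lemma}
\begin{proof}
Well-order $E$, and also the set of its countable subsets. For finite $D$,
put $\sigma_i(D)=\{\min D\}$. For infinite $D$, let $\sigma_1(D)$ be the
least countable $R$ with $D\cap R$ infinite, and let $\sigma_2(D)$ be the
least countable $R$ with $D\setminus R$ finite.

The terms of an expanding or shrinking sequence are eventually all finite or
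eventually all infinite. In the finite case, a shrinking sequence is
eventually constant, and the minima of an expanding sequence are
nonincreasing. On infinite sets, both maps are invariant under finite
changes, which handles the slow sequences. Finally, on infinite sets
$\sigma_1$ is nonincreasing along expanding sequences and $\sigma_2$ is
nonincreasing along shrinking sequences. A nonincreasing sequence in a
well-order is eventually constant.
\end{proof}

\begin{lemma}[Simulation]\label{lem:simulation}
For $i=1,2$, there is a map $P_i$ from traces to $2^X$, with
$p\subseteq P_i(p)$, that takes finitely many values along every sequence in
$\mathcal S_i$ whose terms are subsets of one $h\in H$.
\end{lemma}
\begin{proof}
Fix an enumeration $R(0),R(1),\ldots$ of each nonempty countable
$R\subseteq E$, allowing repetitions. For a trace $p$ and a word
$w\in\omega^{<\omega}$, define $\tau_w(p)\in E^{<\omega}$ recursively. The
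empty word gives the empty sequence. Writing
$D_w(p)=p\setminus f_{\tau_w(p)}$, put
\[
 \tau_{w^\frown j}(p)=
 \begin{cases}
 \tau_w(p),&D_w(p)=\varnothing,\\
 \tau_w(p)^\frown R(j),&D_w(p)\ne\varnothing\text{ and }R=\sigma_i(D_w(p)).
 \end{cases}
\]

Let $(p_n)\in\mathcal S_i$ consist of subsets of $h\in H$. We show by
induction on the length of $w$ that $\tau_w(p_n)$ has an eventual value
$\tau_w^*$. Given this for $w$, the sets $D_w(p_n)$ eventually equal
$p_n\setminus f_{\tau_w^*}$, so a tail of them belongs to $\mathcal S_i$. If
they are eventually empty, call $w$ \emph{final}; then
$\tau_{w^\frown j}^*=\tau_w^*$ for all $j$. Otherwise they are eventually
nonempty, and $\sigma_i(D_w(p_n))$ has an eventual value $R$ by
Lemma~\ref{lem:selection}. Then
$\tau_{w^\frown j}^*={\tau_w^*}^\frown R(j)$, completing the induction.

If $w$ is not final, this set $R$ meets $h\setminus f_{\tau_w^*}$. Thus, for
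some $j$, the sequence $\tau_{w^\frown j}^*$ extends $\tau_w^*$ by an
example of $h$ on which $f_{\tau_w^*}$ errs. If no word were final,
repeating this step from the empty word would give an infinite mistake
sequence in $h$. Hence some word is final.

Enumerate $\omega^{<\omega}$ in order type $\omega$. Define
$P_i(p)=f_{\tau_w(p)}$ for the first $w$ with $D_w(p)=\varnothing$. Such a
word exists, by the preceding argument applied to the constant sequence at
$p$, and $p\subseteq P_i(p)$ by definition. Along $(p_n)$, the chosen word
is eventually no later than a fixed final word. So only finitely many words
are chosen, and for each of them $\tau_w(p_n)$ takes finitely many values.
\end{proof}

\paragraph{Assembling the learner.}
Assume (c). On countable traces, use $P_1$ if $T$ has no spread decreasing
sequence. Otherwise use $P_2$; in this case $T$ has no spread increasing
sequence. On uncountable traces, use the least-hypothesis rule $\mu$ if $T$
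has no late increasing sequence. Otherwise use $P_1$; in this case $T$ has
no late, spread decreasing sequence. Every conjecture contains the current
trace.

Suppose a run has infinitely many conjectures. By narrowness, some monotone
sequence of times carries pairwise distinct conjectures. After passing to a
subsequence, its traces are all countable or all uncountable, and either the
sequence is spread or consecutive pasts differ by finite sets. In the latter
case the sequence of traces is slow. If the traces are uncountable, the
sequence of times is late.

Consequently, whenever the rule used on these traces is $P_i$, the sequence
of traces belongs to $\mathcal S_i$, contradicting
Lemma~\ref{lem:simulation}. If the rule is $\mu$, the times are decreasing,
so the conjectures are nonincreasing in a well-order. This is again a
contradiction, and (a) follows.

\subsection{An obstruction implies failure of every trace learner}
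Suppose $T$ contains an obstruction, with increasing sequence $(t_n)$ and
decreasing sequence $(s_n)$. Suppose also that a trace learner $P$ for
$\Hthr$ makes finitely many mistakes in every run. In case (O1), let
$\Lambda$ be the set of countable ordinals, and drop the first term of
$(t_n)$ so that $T_{<t_0}$ is infinite. In case (O2), let
$\Lambda=\{\omega_1\}$. For $\delta<\eta\in\Lambda$ and finite
$F\subseteq\delta$, write
\[
 p(F,\delta,\eta)=(F\times\{1\})\cup([\delta,\eta)\times\{0\}).
\]

\begin{lemma}[Locking]\label{lem:locking}
For every countable limit ordinal $\delta$, there are a finite
$F_\delta\subseteq\delta$ and $\eta_\delta\in\Lambda$ above $\delta$ such
that
\[
 P(p(F_\delta,\delta,\eta))(\xi)=1
 \qquad\text{whenever }\xi<\delta\text{ and }\eta_\delta\le\eta\in\Lambda.
\]
\end{lemma}
\begin{proof}
Otherwise we can recursively choose $\xi_n<\delta$ and
$\delta<\eta_0\le\eta_1\le\cdots$ in $\Lambda$ such that
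\[
 P(p(F_n,\delta,\eta_n))(\xi_n)=0,
 \qquad\text{where }F_n=\{0,\xi_0,\ldots,\xi_{n-1}\}.
\]
Define a stream as follows. Present $\xi_n$ at $t_n$. Map $T_{<t_0}$ onto
$\{0\}\cup[\delta,\eta_0)$; in either case there are enough times to do so.
In case (O1), also map the infinite set
$T_{<t_{n+1}}\setminus(T_{<t_n}\cup\{t_n\})$ onto the countable interval
$[\delta,\eta_{n+1})$. Present $0$ at all remaining times. With target
$h_\delta$, the trace at $t_n$ is $p(F_n,\delta,\eta_n)$ and the correct
label is $1$. The learner errs at every $t_n$, a contradiction.
\end{proof}

By Fodor's pressing-down lemma, the regressive function
$\delta\mapsto\max(F_\delta\cup\{0\})$ is constant on an uncountable set of
countable limit ordinals. A countable ordinal has countably many finite
subsets, so one set $F$ equals $F_\delta$ for uncountably many $\delta$.
Choose $\delta_0<\delta_1<\cdots$ among these, and let $\delta^*$ be their
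supremum. Choose $\eta\in\Lambda$ with $\eta>\delta^*$ and
$\eta\ge\eta_{\delta_n}$ for all $n$. Lemma~\ref{lem:locking} gives
\begin{equation}\label{eq:wrong}
 P(p(F,\delta_{n+1},\eta))(\delta_n)=1\qquad(n<\omega).
\end{equation}

We now realize these traces along the decreasing sequence. Put
\[
 Y_n=F\cup[\delta_{n+1},\eta),\qquad
 C_n=T_{<s_n}\setminus(T_{<s_{n+1}}\cup\{s_{n+1}\}),\qquad
 C=\bigcap_nT_{<s_n}.
\]
Each $C_n$ is infinite, and $T_{<s_n}$ is the disjoint union of $C$ and the
sets $C_j\cup\{s_{j+1}\}$ for $j\ge n$. Present $\delta_n$ at $s_n$. Map
$C_n$ onto $Y_n$ if $|C_n|\ge|Y_n|$, and otherwise onto the countable set
$F\cup[\delta_{n+1},\delta^*)$. Map $C$ into $[\delta^*,\eta)$, and onto it
if $C$ is uncountable. Present $0$ at all remaining times.

Every input presented before $s_n$ belongs to $Y_n$. In case (O1), the set
$C_n$ alone presents all of $Y_n$. In case (O2), it presents at least
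$F\cup[\delta_{n+1},\delta^*)$. Moreover, $T_{<s_n}$ is then uncountable, so
either $C$ or some $C_j$ with $j\ge n$ is uncountable and presents all of
$[\delta^*,\eta)$. Thus, with target $h_{\delta_0}$, the trace at $s_n$ is
exactly $p(F,\delta_{n+1},\eta)$. The correct label of $\delta_n$ is $0$, so
by \eqref{eq:wrong} the learner errs at every $s_n$. This contradiction
shows that (b) implies (c), and proves Theorem~\ref{thm:trace}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
A monotone sequence in a linear order is spread exactly when its terms lie
in distinct $\sim$-classes. Hence either alternative in the corollary
excludes both obstructions. Conversely, suppose there is no obstruction and
$T/{\sim}$ is not well-ordered. The absence of (O1) makes it reverse
well-ordered. If $T$ had a late increasing sequence, it would be
uncountable. Each $\sim$-class is countable, so points chosen from the top
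$\omega$ classes would form a late, spread decreasing sequence, giving (O2).
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Technical interpretation}
For a consistent class, the trace learner $p\mapsto g_{m(p)}$ never errs
along an entire increasing sequence, by \eqref{eq:evidence}. The trace
learner $\mu$ never errs along an entire decreasing sequence.
Theorem~\ref{thm:trace} shows that no trace learner for $\Hthr$ has both
properties on $\mathbb R$. In particular, neither a better order on evidence
nor a better well-order on hypotheses would make these rules prove
Theorem~\ref{thm:time}.

When time has an infinite antichain, one might ask only for finitely many
mistakes along each chain, as experienced by a single observer. Even this
can be impossible.

\begin{proposition}[Mistakes along chains]
There are a time order and a single stream such that every learner for
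$\Hthr$ makes infinitely many mistakes along some chain, for some target.
\end{proposition}
\begin{proof}
Let the times be the pairs $(Y,\xi)$ with $Y\subseteq\omega_1$ countable and
$\xi\in\omega_1\setminus Y$. Put $(Y,\xi)<(Y',\xi')$ when
$Y\cup\{\xi\}\subseteq Y'$, and present $\xi$ at $(Y,\xi)$. The inputs
before $(Y,\xi)$ are exactly the elements of $Y$, so the history there is
determined by $h|_Y$. A learner on this order therefore defines a map $P$ on
countable traces: $P(p)$ agrees with $p$ on $\dom p$, and at any other $\xi$
it returns the prediction made at $(\dom p,\xi)$.

Every trace occurring on $\mathbb Q$ is countable. By
Theorem~\ref{thm:trace}, $P$ makes infinitely many mistakes in some run on
$\mathbb Q$. The pairs $(\dom p_t,x_t)$ at those mistakes form an infinite
chain on which the original learner errs for the same target.
\end{proof}

\subsection{Connections to learning theory}
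\paragraph{Hypothesis-wise guarantees.}
A class has a finite mistake bound on $\omega$ depending only on the target
exactly when it is a countable union of classes of finite Littlestone
dimension \citep[Theorem~9]{lu2024}. Such classes never need the order of
their observations. The failure in Theorem~\ref{thm:trace} is thus confined
to classes that are consistent without a hypothesis-wise bound.

\begin{proposition}[Countable unions of Littlestone classes]\label{prop:unions}
If $H=\bigcup_{n<\omega}H_n$ and each $H_n$ has finite Littlestone
dimension, then one trace learner makes finitely many mistakes in every run
on every narrow order.
\end{proposition}
\begin{proof}
For a trace $p$, take the least $n=n(p)$ such that
$V=\{h\in H_n:p\subseteq h\}$ is nonempty, and let $d(p)$ be the Littlestone
dimension of $V$. At each input, at most one label leaves a subclass of $V$
with dimension $d(p)$. Following \citet{littlestone1988}, predict that label
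if it exists, and otherwise predict $0$. For a fixed target, the pair
$(n(p_t),d(p_t))$ takes finitely many values. After a mistake at $s$, its
value at every $t>s$ differs from its value at $s$. The mistakes therefore
form a finite union of antichains.
\end{proof}

\paragraph{Example: membership in finite sets.}
The converse of Proposition~\ref{prop:unions} is false. Let $X$ consist of
the finite subsets of $\omega_1$, and put
$k_\alpha(x)=\mathbf 1\{\alpha\in x\}$ for $\alpha<\omega_1$. Any finite set
of these hypotheses can be split arbitrarily by an input, so every infinite
subclass has infinite Littlestone dimension. The class is uncountable, and
hence has no hypothesis-wise bound.

Nevertheless, consider the trace learner that conjectures the zero function
if the trace has no positive example, and otherwise the agreeing $k_\alpha$
with least index. Along an increasing sequence of times, one positive
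example leaves finitely many candidates. Along a decreasing sequence, either
the positive examples disappear or the index is nonincreasing. This learner
is therefore finitary on every narrow order. Theorem~\ref{thm:trace}
classifies the orders on which traces suffice for all consistent classes. We
leave open an intrinsic description of the individual classes for which they
suffice on $\mathbb R$.

\paragraph{Related methods.}
Choosing the least scenario that fits the past, used here for both
hypotheses and streams, is the $\mu$-strategy of \citet{hardin2008}.
Invariance under finite changes in Lemma~\ref{lem:selection} comes from the
Gabay--O'Connor solution of the infinite hat problem; see
\citet{hardin2013}. \citet{bajpai2016} and \citet{cox2022} also study what a
predictor must know about time. They consider arbitrary functions on
$\mathbb R$, and ask when predictors that are correct almost everywhere can
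be invariant under changes of the time coordinate.

Lemma~\ref{lem:capture} is modeled on the capturing of cuts by elementary
submodels, which \citet{ishiu2009} use to study $\sigma$-scattered linear
orders. The induction in Lemma~\ref{lem:known} resembles Hill's use of
chains of nice subgroups in abelian group theory; see \citet{fuchs1973}.
Lemma~\ref{lem:locking} adapts the locking-sequence argument of
\citet{blum1975}.

\subsection{Implications for inductive reasoning}
Among narrow time orders with an increasing sequence, whether induction can
succeed depends only on the class of possible laws. An inquirer who has
always been observing, or who observes continuously, can attain finitely
many errors for exactly the same classes as one who starts from nothing and
proceeds step by step.

What the inquirer must remember does depend on time. The principle that
conclusions should depend on the total evidence, and not on when it was
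acquired, can always be followed when the past is finite. In continuous time
it can be incompatible with finitely many errors, even though the law being
learned makes no reference to time.

\end{document}
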